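# Understanding the Optimal Rates of Retrieval-Augmented Task Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented adaptation combines a zero-shot vision-language model with a cache of $K$ retrieved images for each of $C$ classes. Ming and Li (2024) bound the excess risk due to retrieval by a term of order $\sqrt{C\xi}+\kappa\sqrt{C\log C/K}$, where $\xi$ is the retrieval shift and $\kappa$ is the radius of a retrieved cluster. In this work, we show that the exact worst-case order for their ensemble is $\sqrt\xi+\kappa^2/K+\kappa/\sqrt{CK}$, which decreases with the number of classes. We then show that the ensemble itself can be improved. One closed-form correction of the cache achieves $\xi+\kappa^2/K+b(\sqrt\xi+\kappa/\sqrt{CK})$, where $b$ measures within-class spread and uncertainty in the class proportions. A matching lower bound shows that this rate is minimax optimal among all rules whose class vectors lie in the unit ball.

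## 1. Introduction

Contrastive vision-language models such as CLIP (Radford et al., 2021) classify an image by comparing it with text embeddings of the class names. Their predictions improve when combined with a cache of image features (Zhang et al., 2022). When target data are scarce, the cache can be filled from a web-scale database (Udandarao et al., 2023), using image-to-image (I2I) or text-to-image (T2I) retrieval.

Ming and Li (2024) gave a theoretical model of this pipeline. Their main theorem bounds the excess risk of the logit ensemble by a modality gap term, a sampling term, and a retrieval shift term. The last two grow with the number of classes, and no lower bound accompanies them. This leaves a basic question: ***how much risk does imperfect retrieval force on a learner, and does the standard cache attain that limit?***

We answer both parts. The table shows the retrieval terms at a fixed confidence level. The theorems also give the dependence on the confidence level and the modality gap.

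| | Retrieval shift | Sampling | Matching lower bound |
|---|---|---|---|
| Ming and Li (2024) | $\sqrt{C\xi}$ | $\kappa\sqrt{C\log C/K}$ | none |
| Same ensemble, this work | $\sqrt\xi$ | $\kappa^2/K+\kappa/\sqrt{CK}$ | for this ensemble |
| Corrected ensemble, this work | $\xi+b\sqrt\xi$ | $\kappa^2/K+b\kappa/\sqrt{CK}$ | for every rule |

Our contributions are the following:

- We determine the worst-case risk of the standard ensemble, improving the sampling term by a factor of $C$ and the shift term by a factor of $\sqrt C$ (**Theorems 3.1 and 3.2**).
- We give a one-step cache correction that uses no target images. For concentrated classes with known proportions, it replaces the first-order error terms by their squares (**Theorem 3.3**).
- We prove that the corrected rate is minimax optimal (**Theorem 3.4**).

## 2. Retrieval-Augmented Task Adaptation

We recall the standard ensemble in Section 2.1 and define the correction in Section 2.2.

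### 2.1 Preliminaries

There are $C\ge2$ classes, and all features are unit vectors in $\mathbb R^d$. A *classifier* is a matrix $Q=[q_1,\dots,q_C]$ with $\|q_c\|\le1$. It assigns to a feature $z$ the probabilities
$$p_c(z;Q)=\frac{\exp(q_c^\top z)}{\sum_j\exp(q_j^\top z)}.$$

**Zero-shot model and feature cache.** The text embeddings form the classifier $T=[t_1,\dots,t_C]$. Retrieval returns features $k_{c,1},\dots,k_{c,K}$ for class $c$. Their mean, rescaled to unit length, is $\bar k_c$, and the cache is $\bar K=[\bar k_1,\dots,\bar k_C]$.

**Logit ensemble.** The ensemble is the classifier $\alpha T+\gamma\bar K$, where $\alpha,\gamma\ge0$ and $\alpha+\gamma=1$.

### 2.2 Correcting the Feature Cache

Let $\hat\pi$ be a fixed probability vector that approximates the class proportions, for example the uniform vector. Fix a threshold $\eta\ge0$. For each class, compute
$$\hat h_c=C\,(I-\bar k_c\bar k_c^\top)\sum_j\hat\pi_j\,p_c(\bar k_j;\bar K)\,\bar k_j,\qquad \theta_c=\frac1{5(12+C\hat\pi_c)}.$$
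The *corrected cache* $\hat K$ has columns
$$\hat k_c=\begin{cases}\bar k_c&\text{if }\|\hat h_c\|\le\eta,\\[2pt] \dfrac{\bar k_c-\theta_c\hat h_c}{\|\bar k_c-\theta_c\hat h_c\|}&\text{otherwise.}\end{cases}$$
This is one thresholded gradient step on the sphere, with the cached prototypes standing in for target images. Applying the same map to $T$ gives the corrected text classifier $\hat T$.

## 3. Theoretical Understanding

We first analyze the standard ensemble, and then the corrected one. All proofs are in Appendix A. We write $x\lesssim y$ when $x\le c\,y$ for an absolute constant $c>0$.

### 3.1 Problem Setup

Let $(z,y)$ be a target feature and its label, and put $\pi_c=\Pr(y=c)$. Write $\mathbb E[z\mid y=c]=m_c\bar s_c$ with $m_c>0$ and $\|\bar s_c\|=1$, and let $\bar S=[\bar s_1,\dots,\bar s_C]$. As in Ming and Li (2024), the risk is the cross-entropy and the comparator is $\bar S$:
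$$\mathcal R(Q)=\mathbb E[-\log p_y(z;Q)],\qquad \mathcal E(Q)=\mathcal R(Q)-\mathcal R(\bar S).$$
Since $\bar S$ need not minimize $\mathcal R$, the excess risk $\mathcal E$ can be negative. We measure the modality gap by any $\mu\in[0,2]$ with $1-t_c^\top\bar s_c\le\mu$ for all $c$. Unit vectors are *$\nu$-separated* if their pairwise inner products are at most $1-\nu$.

**Assumption 1 (Retrieval).** The features $k_{c,i}$ are independent. Within class $c$ they are identically distributed, and their mean is a positive multiple of a unit vector $k_c^*$. For some $\kappa\in[0,1]$ and $\xi\in[0,2]$,
$$\|k_{c,i}-k_c^*\|\le\kappa,\qquad 1-\bar s_c^\top k_c^*\le\xi .$$

This makes explicit the cluster-sampling model of Ming and Li (2024, Definition D.4 and Assumption D.7), and drops its separation requirement. The condition $\kappa\le1$ keeps the means away from the origin, where normalization is discontinuous. Section 4 allows outliers and dependence between classes.

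Theorem 4.1 of Ming and Li states that, with probability at least $1-\delta$,
$$\mathcal E(\alpha T+\gamma\bar K)\le\sqrt{e^2+1}\left(\alpha\,\mathbb E\|(T-\bar S)^\top z\|+\gamma\kappa\sqrt{\frac{8C}K\log\frac C\delta}+\gamma\sqrt{2C\xi}\right),\tag{1}$$
where we read the first term as an average over $z$.

Only our results on the correction and on minimax optimality use the next assumption.

**Assumption 2 (Target uncertainty).** We have $\hat\pi_c/2\le\pi_c\le2\hat\pi_c$ for all $c$, and
$$\mathbb E\|z-\bar s_y\|^2+\|\pi-\hat\pi\|_1\le b.$$

For example, suppose that the proportions are known and all but a fraction $\rho$ of each class lies within $\kappa$ of its prototype. Then we may take $b=\kappa^2+4\rho$.

For $\delta\in(0,1)$, put $\Lambda=\log(2/\delta)$ and $\pi_{\max}=\max_c\pi_c$. Our rates use the two quantities
$$r=\sqrt\xi+\kappa\sqrt{\frac{\Lambda}{CK}},\qquad v=\frac{\kappa^2(1+\pi_{\max}\Lambda)}{K}.\tag{2}$$

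### 3.2 Main Results

**Theorem 3.1 (Risk of the logit ensemble).** *Under Assumption 1, with probability at least $1-\delta$, for all ensemble weights,*
$$\mathcal E(\alpha T+\gamma\bar K)\le\alpha\,\mathcal E(T)+c_1\gamma\,(r+v),$$
*where $c_1$ is an absolute constant.*

**Theorem 3.2 (Tightness for the logit ensemble).** *Let $d\ge C+1$, $\delta<1/16$ and $\Lambda\le CK$. For every $\kappa\in[0,1]$, $\xi\in[0,2]$ and $G\in[0,1/3]$, there is a task satisfying Assumption 1 with $\mathcal E(T)=G$ on which, with probability greater than $\delta$,*
$$\mathcal E(\alpha T+\gamma\bar K)\gtrsim\alpha\,\mathcal E(T)+\gamma\,(r+v).$$
*Its classes are balanced point masses. Both its prototypes and its cluster centers are $1/4$-separated.*

**Interpretations:** The term $\mathcal E(T)$ is at most $\sqrt2\,\mathbb E\|(T-\bar S)^\top z\|$, and it is unaffected by an offset shared by all text embeddings. The shift term of (1) loses its factor $\sqrt C$. For sampling, let $s=\kappa\sqrt{C\log(C/\delta)/K}$ be the order of the term in (1). Whenever $s\le1$, our two sampling terms total at most $4s/C$.

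The gain in sampling has two sources. On the sphere, an error in the prototype of the true class costs only its square. The errors in the competing prototypes are averaged across classes by the softmax.

**Theorem 3.3 (Benefit of cache correction).** *Under Assumptions 1 and 2, for each $\eta\ge0$, with probability at least $1-\delta$,*
$$\mathcal E(\hat K)\lesssim\xi+v+\eta r+(164b-\eta)_+^2 .$$
*For $\eta=164b$, with the same probability and for all ensemble weights,*
$$\mathcal E(\alpha\hat T+\gamma\hat K)\lesssim\alpha\,(\mu+b\sqrt\mu)+\gamma\,(\xi+v+br).$$

**Interpretations:** The standard cache loses at first order only when the risk has a slope along the sphere at $\bar S$. That slope can be estimated from the cache, and a step against it recovers the loss up to second-order terms.

The tasks of Theorem 3.2 have $b=0$. On them, the correction turns $\sqrt\xi$ into $\xi$ and a $K^{-1/2}$ rate into a $K^{-1}$ rate. It never needs to know $\xi$, $\kappa$ or $\delta$. With $\eta=0$ it does not need $b$ either, and achieves $\xi+v+b^2$.

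**Theorem 3.4 (Minimax optimality).** *Let $d\ge C\ge3$, $\delta<1/16$ and $\Lambda\le CK$. Fix $\kappa,b\in[0,1]$ and $\xi,\mu\in[0,2]$. Let $\mathcal P$ be the set of tasks with modality gap at most $\mu$ that satisfy Assumptions 1 and 2 with uniform $\hat\pi$. Consider any rule, possibly randomized, that maps $T$ and the retrieved features to a classifier $Q$. On some task in $\mathcal P$, with probability greater than $\delta$,*
$$\mathcal E(Q)\gtrsim\min\{\mu,\ \xi+v+br\}.$$

**Interpretations:** On $\mathcal P$ we have $1/C\le\pi_{\max}\le2/C$. Suppose that $\mu\ge b^2$, which includes the case $\mu=2$ where nothing is assumed about the text. Theorem 3.3 with the better of $\alpha=0$ and $\alpha=1$ then matches Theorem 3.4. The minimax $(1-\delta)$-quantile of the excess risk therefore has order
$$\min\left\{\mu,\ \ \xi+\frac{\kappa^2}K\Big(1+\frac\Lambda C\Big)+b\Big(\sqrt\xi+\kappa\sqrt{\frac\Lambda{CK}}\Big)\right\}.$$
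The lower bound covers any fine-tuning or blending scheme whose class vectors stay in the unit ball. This constraint holds the logit scale equal to that of the comparator.

The hard tasks for $\xi+v$ have $1$-separated prototypes. Those for $br$ have closely spaced prototypes, and we do not claim that this term is necessary under constant separation.

## 4. Discussion of Design Choices

**Impact of the retrieval method.** Lemma D.10 of Ming and Li (2024) gives $\xi\le2\kappa^2$ for I2I retrieval. It gives a shift of at least $\nu-2\kappa$ for T2I retrieval that lands in a different cluster. In the setting of Theorem 3.4 with $b\lesssim\kappa$, the corrected I2I cache therefore has excess risk $O(\kappa^2)$. If shifts of size $\nu-2\kappa>0$ are allowed, every rule incurs $\Omega(\min\{\mu,\nu-2\kappa\})$ on some task.

This separation concerns the worst case, and it cannot hold task by task. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_C$, point-mass classes at $\bar s_c=(\sqrt3\,\mathbf e_0+\mathbf e_c)/2$, and $t_c=\mathbf e_c$. Let the database consist of point clusters at all $\bar s_c$ and $\mathbf e_c$, which are $1/4$-separated. I2I retrieval returns $\bar S$, with shift $0$ and logit margin $1/4$. T2I retrieval returns $T$, with shift $1/2$ and margin $1/2$. The T2I ensemble thus has strictly lower risk for every $\gamma>0$.

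**Impact of dependence, outliers, and logit scale.** The upper bounds remain free of $C$ under weaker conditions.

**Proposition 4.1 (Relaxed retrieval models).** *In Assumption 1, require independence only within each class.*

1. *Theorems 3.1 and 3.3 hold with $C$ and $\pi_{\max}$ replaced by $1$ in (2).*
2. *For every logit scale $\lambda>0$,*
$$\mathbb E\,\mathcal R(\lambda\bar K)-\mathcal R(\lambda\bar S)\le2\lambda\sqrt{2\xi}+(12\lambda+2\lambda^2)\kappa^2/K.$$
3. *Suppose the radius condition is also weakened to $\mathbb E\|k_{c,i}-k_c^*\|^2\le\kappa^2$. Then $\mathbb E\,\mathcal E(\bar K)\lesssim\sqrt\xi+\kappa^2/K$. Under Assumption 2 with $\eta=164b$, we also have $\mathbb E\,\mathcal E(\hat K)\lesssim\xi+b\sqrt\xi+\kappa^2/K$.*

## 5. Related Works

**Theory of cache-based adaptation.** The closest work is Ming and Li (2024), from which we take the model, the loss and the comparator. We know of no later improvement of (1). Goswami et al. (2026) and Li et al. (2026) study text–image blending as shrinkage. The latter also show that a common offset of the prototypes does not affect inner-product decisions, and they analyze a two-class Gaussian model. Tamim et al. (2026) study the choice of retrieval space. Cao et al. (2020) relate the accuracy of prototype classifiers to the number of shots. Our results concern multiclass cross-entropy under retrieval shift.

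**Prototype refinement.** Fine-tuning the cache goes back to Tip-Adapter (Zhang et al., 2022). ORION (Chakraborty et al., 2026) and PRiSM (Baklouti et al., 2026) push class prototypes apart by regularization. The idea of repelling prototypes is theirs and others'. Our contribution is the proof that one explicit step attains the minimax rate.

**Statistical tools and other retrieval models.** Basu et al. (2024) bound the risk of jointly trained retrievers and predictors, and Zhu et al. (2026) analyze in-context retrieval. Cross-entropy is known to be Lipschitz in the supremum norm (see, e.g., Foster et al., 2018). That fact alone removes $\sqrt C$ from (1), but it gives neither the decay in $C$ nor the second-order rates. Curved constraint sets are known to yield fast rates in online learning (Huang et al., 2017). Our correction combines the standard descent argument for inexact gradients with hard thresholding (Donoho and Johnstone, 1994). The minimax lower bound uses the methods of Le Cam and Assouad (Tsybakov, 2009).

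## 6. Conclusion

We determined the worst-case excess risk of the retrieval-augmented logit ensemble and showed that one correction step makes it minimax optimal. Like (1), the results concern linear cache logits and cross-entropy. The matching bounds hold at unit logit scale, with constants we have not optimized. The sharp dependence on the logit scale and the empirical value of the correction remain open.

## Impact Statement

This work is theoretical and involves no data collection or deployed system.

# Appendix

## A. Theoretical Understanding

### A.1 Definitions and Notation

Write $p_c(z)=p_c(z;\bar S)$, and define
$$g_c=C\,\mathbb E[p_c(z)z],\qquad h_c=(I-\bar s_c\bar s_c^\top)g_c,\qquad a_c=C\pi_cm_c\bar s_c-g_c .$$
For every classifier $Q$ and every $\|z\|\le1$, we have $e^{-2}\le Cp_c(z;Q)\le e^2$. Hence $\|h_c\|\le\|g_c\|\le e^2$.

The risk is convex, and its gradient with respect to $q_c$ at $\bar S$ is $-a_c/C$. Therefore
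$$\mathcal E(Q)\ge\frac1C\sum_ca_c^\top(\bar s_c-q_c).\tag{3}$$
Finally, put
$$\omega_c=\pi_c+\frac1C,\qquad d_c=\|\bar k_c-\bar s_c\|,\qquad D=\sum_c\omega_cd_c^2,\qquad u=\frac\Lambda{CK}.$$
Note that $\sum_c\omega_c=2$ and $\omega_{\max}\le2\pi_{\max}$. The standard inequalities we use are stated in Section A.5.

### A.2 Upper Bounds and Analysis

**Lemma A.1 (Risk expansion on the sphere).** *If $Q$ has unit columns and $\Delta_c=q_c-\bar s_c$, then*
$$\mathcal E(Q)\le\frac1C\sum_c\Big[h_c^\top\Delta_c+\big(12+\tfrac12C\pi_c\big)\|\Delta_c\|^2\Big].$$

*Proof.* Both $q_c$ and $\bar s_c$ are unit vectors, so $\bar s_c^\top\Delta_c=-\|\Delta_c\|^2/2$. Thus
$$\mathcal E(Q)=\mathbb E\log\sum_cp_c(z)e^{\Delta_c^\top z}+\frac12\sum_c\pi_cm_c\|\Delta_c\|^2.$$
We have $\log x\le x-1$, and $e^x\le1+x+1.1x^2$ for $|x|\le2$. So the first term is at most
$$\frac1C\sum_c\big(g_c^\top\Delta_c+1.1e^2\|\Delta_c\|^2\big).$$
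Moreover,
$$g_c^\top\Delta_c=h_c^\top\Delta_c+(g_c^\top\bar s_c)(\bar s_c^\top\Delta_c)\le h_c^\top\Delta_c+\tfrac12e^2\|\Delta_c\|^2.$$
The claim follows from $1.6e^2<12$ and $m_c\le1$. ∎

**Lemma A.2 (Averaging across classes).** *Let $w_1,\dots,w_C$ be deterministic vectors of norm at most $A$. Under Assumption 1, with probability at least $1-\delta$,*
$$D\le8\xi+72v\qquad\text{and}\qquad\frac1C\sum_cw_c^\top(\bar k_c-\bar s_c)\le A(3r+54v).$$

*Proof.* The case $\kappa=0$ is immediate, so let $\kappa>0$. Write the empirical and population means of class $c$ as $n_c\bar k_c$ and $n_c^*k_c^*$, and put $\zeta_c=n_c\bar k_c-n_c^*k_c^*$. Since $k_{c,i}^\top k_c^*\ge1-\kappa^2/2$, both $n_c$ and $n_c^*$ are at least $1-\kappa^2/2\ge1/2$. Expanding squares gives
$$\|k_{c,i}-n_c^*k_c^*\|^2=(1-n_c^*)^2+n_c^*\|k_{c,i}-k_c^*\|^2\le\kappa^2$$
and
$$\|\zeta_c\|^2=(n_c-n_c^*)^2+n_cn_c^*\|\bar k_c-k_c^*\|^2.\tag{4}$$
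Let $\Pi_c=I-k_c^*k_c^{*\top}$. Then $\bar k_c-k_c^*=\Pi_c\zeta_c/n_c-\frac12\|\bar k_c-k_c^*\|^2k_c^*$. Together with (4), this yields
$$\|\bar k_c-k_c^*\|\le2\|\zeta_c\|,\qquad\Big\|\bar k_c-k_c^*-\frac{\Pi_c\zeta_c}{n_c^*}\Big\|\le6\|\zeta_c\|^2.\tag{5}$$

*Linear part.* The variable $L=\frac1C\sum_cw_c^\top\Pi_c\zeta_c/n_c^*$ is an average of $CK$ independent centered variables, each bounded by $2A\kappa$. By Hoeffding's inequality, $L\le2A\kappa\sqrt{2u}$ with probability at least $1-\delta/2$.

*Quadratic part.* Let $X_c=K\|\zeta_c\|^2/(4\kappa^2)$. Pinelis's inequality gives $\Pr(X_c\ge x)\le2e^{-2x}$, and hence $\mathbb Ee^{X_c}\le3$. By independence and Jensen's inequality,
$$\mathbb E\exp\Big(\sum_c\omega_cX_c/\omega_{\max}\Big)\le3^{2/\omega_{\max}}.$$
By Markov's inequality, with probability at least $1-\delta/2$,
$$V:=\sum_c\omega_c\|\zeta_c\|^2\le\frac{4\kappa^2}K\,(2\log3+\omega_{\max}\Lambda)\le9v.$$

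Finally, $\|k_c^*-\bar s_c\|\le\sqrt{2\xi}$. By (5), we have $D\le8\xi+8V$, and the linear form in the statement is at most $A\sqrt{2\xi}+L+6AV$. ∎

**Proof of Theorem 3.1.** Apply Lemma A.1 to $\bar K$, and Lemma A.2 with $w_c=h_c$ and $A=e^2$. Since $\xi\le\sqrt{2\xi}$,
$$\mathcal E(\bar K)\le\frac1C\sum_ch_c^\top(\bar k_c-\bar s_c)+12D\lesssim r+v.\tag{6}$$
By convexity, $\mathcal E(\alpha T+\gamma\bar K)\le\alpha\mathcal E(T)+\gamma\mathcal E(\bar K)$. ∎

**Lemma A.3 (The cache estimates the slope).** *Under Assumption 2,*
$$\|\hat h_c-h_c\|\le41b+23d_c+55\sum_j\omega_jd_j.$$

*Proof.* Fix $c$, and let $\psi(z;Q)=Cp_c(z;Q)z$ for $\|z\|\le1$ and a classifier $Q$. Differentiate in $z$ along a unit vector $w$. Let $x_j=q_j^\top w$, and let $\bar x$ and $\mathrm{Var}(x)$ be the mean and variance of these numbers under $p(z;Q)$. Then
$$p_c'=p_c\,(x_c-\bar x),\qquad p_c''=p_c\big((x_c-\bar x)^2-\mathrm{Var}(x)\big).$$
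Thus $|p_c'|\le2p_c$ and $|p_c''|\le4p_c$, which gives $\|\psi'\|\le3e^2$ and $\|\psi''\|\le8e^2$.

Along the segment from $Q$ to another classifier $\tilde Q$, the derivative of $p_c$ is bounded in absolute value by $p_c\big(\|\tilde q_c-q_c\|+\sum_jp_j\|\tilde q_j-q_j\|\big)$. Consequently,
$$\|\psi(\tilde z;\tilde Q)-\psi(z;Q)\|\le3e^2\|\tilde z-z\|+e^2\|\tilde q_c-q_c\|+\frac{e^4}C\sum_j\|\tilde q_j-q_j\|.\tag{7}$$

Let $\sigma_j^2=\mathbb E[\|z-\bar s_j\|^2\mid y=j]$. Then $\|\mathbb E[z\mid y=j]-\bar s_j\|=1-m_j=\sigma_j^2/2$. Taylor's theorem at $\bar s_j$ gives
$$\big\|\mathbb E[\psi(z;\bar S)\mid y=j]-\psi(\bar s_j;\bar S)\big\|\le\tfrac12(3e^2+8e^2)\sigma_j^2\le41\sigma_j^2.$$
Average over $j\sim\pi$, and then replace $\pi$ by $\hat\pi$ at a cost of $e^2\|\pi-\hat\pi\|_1$. This shows
$$\Big\|g_c-\sum_j\hat\pi_j\psi(\bar s_j;\bar S)\Big\|\le41b.$$
By (7) and $\hat\pi_j\le2\pi_j$, replacing $\psi(\bar s_j;\bar S)$ by $\psi(\bar k_j;\bar K)$ costs at most $e^2d_c+55\sum_j\omega_jd_j$. The projections defining $h_c$ and $\hat h_c$ differ by at most $2d_c$ in operator norm, which costs a further $2e^2d_c$. ∎

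**Proof of Theorem 3.3.** Put $M_c=12+C\hat\pi_c$. Then $\theta_c=1/(5M_c)$ and $12+C\pi_c/2\le M_c\le12C\omega_c$. Define
$$\varepsilon_c=23d_c+55\sum_j\omega_jd_j+(41b-\eta/4)_+ .$$
We have $d_c\le\varepsilon_c$, and Lemma A.3 gives $\|\hat h_c-h_c\|\le\eta/4+\varepsilon_c$.

Let $w_c=h_c\mathbf 1\{\|h_c\|\le2\eta\}$, which is deterministic, and let $\Gamma_c=\hat k_c-\bar k_c$. By Lemma A.1,
$$\mathcal E(\hat K)\le\frac1C\sum_c\big[w_c^\top(\bar k_c-\bar s_c)+2M_cd_c^2+U_c\big],$$
where
$$U_c=\|h_c-w_c\|\,d_c+h_c^\top\Gamma_c+2M_c\|\Gamma_c\|^2.$$
We claim that $U_c\le12M_c\varepsilon_c^2$. Write $x=\|\hat h_c\|$.

*Case $x\le\eta$.* Here $\Gamma_c=0$. If $\|h_c\|\le2\eta$, then $U_c=0$. Otherwise $\|h_c\|\le\frac54\eta+\varepsilon_c\le\frac58\|h_c\|+\varepsilon_c$, so $U_c\le3\varepsilon_c^2$.

*Case $x>\eta$.* Here $\|\hat h_c-h_c\|\le x/4+\varepsilon_c$. Since $\hat h_c\perp\bar k_c$, the normalization is a projection onto the unit ball. Hence $\|\Gamma_c\|\le\theta_cx$ and
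$$\|\Gamma_c+\theta_c\hat h_c\|=\sqrt{1+\theta_c^2x^2}-1\le\theta_c^2x^2/2.$$
Using $(e^2/2+2M_c)\theta_c\le1/2$ and $\theta_c\le1/4$, we obtain
$$\begin{aligned}U_c&\le\big(\tfrac54x+\varepsilon_c\big)\varepsilon_c-\theta_c\big(\tfrac34x^2-\varepsilon_cx\big)+\big(\tfrac12e^2+2M_c\big)\theta_c^2x^2\\&\le\varepsilon_c^2+\tfrac32\varepsilon_cx-\tfrac14\theta_cx^2\\&\le\Big(1+\frac9{4\theta_c}\Big)\varepsilon_c^2\le12M_c\varepsilon_c^2 .\end{aligned}$$

This proves the claim. Since $(\sum_j\omega_jd_j)^2\le2D$, summing over $c$ gives
$$\mathcal E(\hat K)\le\frac1C\sum_cw_c^\top(\bar k_c-\bar s_c)+c_2\big(D+(164b-\eta)_+^2\big)\tag{8}$$
for an absolute constant $c_2$. Lemma A.2 with $A=\min\{2\eta,e^2\}$ proves the first assertion.

Now take $\eta=164b$. Applying the first assertion to the deterministic features $k_{c,i}=t_c$, with $\kappa=0$ and $\xi=\mu$, gives $\mathcal E(\hat T)\lesssim\mu+b\sqrt\mu$. The second assertion follows by convexity. ∎

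### A.3 Lower Bounds and Analysis

**Proof of Theorem 3.2.** Let $\mathbf e_0,\dots,\mathbf e_C$ be orthonormal. Take balanced point-mass classes at $\bar s_c=(\mathbf e_0+\mathbf e_c)/\sqrt2$, and put
$$x_c(\phi)=\cos\phi\;\bar s_c+\sin\phi\;\frac{\mathbf e_0-\mathbf e_c}{\sqrt2},\qquad F(\phi)=1-\cos\phi+\sin\phi.$$
Let $\varrho=1-p_c(\bar s_c)=\frac{C-1}{C-1+\sqrt e}\ge\frac13$. Then $a_c=\varrho\big(\bar s_c-\frac1{C-1}\sum_{j\ne c}\bar s_j\big)$, so
$$a_c^\top\big(\bar s_c-x_c(\phi)\big)=\tfrac12\varrho F(\phi).$$

Set $t_c=x_c(\phi_0)$ with $\phi_0\in[0,\pi/2]$. By (3) and the Lipschitz property of the loss, $F(\phi_0)/6\le\mathcal E(T)\le2F(\phi_0)$. Since $F(0)=0$ and $F(\pi/2)=2$, continuity gives a $\phi_0$ with $\mathcal E(T)=G$. If $\bar k_c=x_c(\phi_c)$ for all $c$, then (3) yields
$$\mathcal E(\alpha T+\gamma\bar K)\ge\frac{\alpha G}{12}+\frac{\gamma\varrho}2\bar F,\qquad\bar F=\frac1C\sum_cF(\phi_c).$$
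Since $u\le1$, we have $r+v\lesssim\max\{\sqrt\xi,\ \kappa^2/K,\ \kappa\sqrt u\}$. It suffices to bound $\bar F$ below by each of these terms separately.

*The term $\sqrt\xi$.* Retrieve $x_c(\sqrt\xi/6)$ deterministically. The shift is at most $\xi$, and $\bar F\gtrsim\sqrt\xi$. Distinct cluster centers have inner product $(1+\sin(\sqrt\xi/3))/2\le3/4$.

*The term $\kappa^2/K$.* Retrieve $x_c(\pm\arctan(\kappa/2))$ with independent fair signs, so that $k_c^*=\bar s_c$. Then $\tan\phi_c=\kappa Y_c/2$, where $Y_c$ is the mean of the $K$ signs of class $c$. For $x=\tan\phi\in[-\frac12,\frac12]$,
$$F(\phi)=x+(1-x)\big(1-(1+x^2)^{-1/2}\big)\ge x+x^2/5.$$
Therefore
$$\bar F\ge\frac\kappa2\bar Y+\frac{\kappa^2}{20}W,\qquad\bar Y=\frac1C\sum_cY_c,\quad W=\frac1C\sum_cY_c^2.$$
We have $\mathbb EW=1/K$ and $\mathbb EW^2\le\mathbb EY_1^4\le3/K^2$. By the Paley–Zygmund inequality and sign symmetry, the event $\{W\ge1/(4K),\ \bar Y\ge0\}$ has probability at least $3/32>\delta$.

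*The term $\kappa\sqrt u$.* Use the same retrieval distribution. Let $n=\lfloor\log_{16}(1/\delta)\rfloor$, so that $1\le n\le CK$ and $\Lambda\le7n$. Split the $CK$ signs into $n$ groups, each of size at least $CK/(2n)$. By the same inequality, a group of size $N$ has sum at least $\sqrt N/2$ with probability at least $3/32$. So with probability at least $(3/32)^n>\delta$, we have $\bar Y\ge\sqrt{n/(8CK)}\ge\sqrt u/8$. ∎

We now work under the hypotheses of Theorem 3.4. Given orthonormal vectors $t_c$ and $t_c^\perp$, write $t_c(\phi)=\cos\phi\;t_c+\sin\phi\;t_c^\perp$.

**Lemma A.4 (Hiding a rotation).** *For $\kappa>0$ and $|\phi|\le\kappa/4$, there is a distribution $P_{c,\phi}$ on unit vectors within distance $\kappa$ of $t_c(\phi)$, whose mean is a positive multiple of $t_c(\phi)$, such that*
$$\mathrm{KL}(P_{c,\phi}\,\|\,P_{c,-\phi})\le16\phi^2/\kappa^2.$$

*Proof.* Put mass $(1\pm x)/2$ on $t_c(\pm\kappa/2)$, where $x=\tan\phi/\tan(\kappa/2)$. The mean has the required direction, and both points are within angle $3\kappa/4$ of it. By convexity of the tangent on $[0,\kappa/2]$, we have $|x|\le2|\phi|/\kappa\le1/2$. The divergence is $x\log\frac{1+x}{1-x}\le4x^2$. ∎

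**Lemma A.5 (Two-point reduction).** *Consider two target distributions with the same $T$ and with prototypes $\bar s_c^\pm=t_c(\pm\phi_c)$, where $|\phi_c|\le r/8$. Suppose that $\mathcal E_+(Q)+\mathcal E_-(Q)\ge2\varepsilon$ for every classifier $Q$. Then there are retrieval distributions satisfying Assumption 1 under which every rule, on one of the two tasks, has excess risk at least $\varepsilon$ with probability greater than $\delta$.*

*Proof.* If $\kappa=0$, retrieve $t_c$ in both tasks. Otherwise, let $\phi_c'=\phi_c\kappa\sqrt u/r$ and retrieve from $P_{c,\pm\phi_c'}$, noting that $|\phi_c'|\le\kappa\sqrt u/8$.

In both cases the angle between $k_c^*$ and $\bar s_c$ is at most $\sqrt\xi/8$, so Assumption 1 holds. The two laws of the data have divergence at most $CKu/4=\Lambda/4$. Apply the Bretagnolle–Huber inequality to the event $\{\mathcal E_+(Q)\ge\varepsilon\}$, whose complement implies $\mathcal E_-(Q)\ge\varepsilon$. One of the two probabilities is at least $\frac14(\delta/2)^{1/4}$, which exceeds $\delta$ because $\delta<1/16$. ∎

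**Proof of Theorem 3.4.** On $\mathcal P$, the quantity $\xi+v+br$ has the same order as $r^2+\kappa^2/K+br$. We treat the three terms in turn. In every construction, $\bar s_c$ is within angle $\sqrt\mu$ of $t_c$, so the modality gap is at most $\mu$.

*Step 1: the term $r^2$.* Split the classes into $J=\lfloor C/2\rfloor$ groups of size two or three, and give the groups mutually orthogonal planes. Place the vectors $t_c$ of each group at equally spaced points on the unit circle of its plane. For signs $\epsilon_1,\dots,\epsilon_J$, obtain $\bar S$ by rotating group $j$ through the angle $\epsilon_j\phi$. The classes are balanced point masses.

Consider $g_c=\sum_ip_c(\bar s_i)\bar s_i$. A group not containing $c$ contributes zero, because its coefficients are equal and its prototypes sum to zero. By symmetry, the group containing $c$ contributes a multiple of $\bar s_c$. The other members of that group have negative inner product with $\bar s_c$, so the multiplier is at most $p_c(\bar s_c)\le e^2/(1+e^2)<8/9$. Thus $a_c$ is a multiple of $\bar s_c$ with coefficient at least $1/9$, and (3) gives
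$$\mathcal E(Q)\ge\frac1{9C}\sum_c\big(1-q_c^\top\bar s_c\big).\tag{9}$$
Every summand is nonnegative. For $\phi\in[0,\pi/2]$, we also have
$$\big(1-q_c^\top t_c(\phi)\big)+\big(1-q_c^\top t_c(-\phi)\big)\ge2(1-\cos\phi).\tag{10}$$
Take $\phi=\min\{\sqrt\mu,r/8\}$ and compare the two tasks with all signs equal. Lemma A.5 gives the lower bound $(1-\cos\phi)/9\gtrsim\min\{\mu,r^2\}$.

*Step 2: the term $\kappa^2/K$.* We may assume $\kappa>0$. In the same construction, take independent fair signs and $\phi=\min\{\sqrt\mu,\ \kappa/(25\sqrt K)\}$. For a class $c$ in group $j$, retrieve from $P_{c,\epsilon_j\phi}$, so that there is no shift.

Two sign vectors that differ in one place give laws with divergence at most $48K\phi^2/\kappa^2\le0.08$. By Pinsker's inequality, their total variation distance is at most $1/5$. Hence every guess of $\epsilon_j$ is wrong with probability at least $2/5$.

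Pick one class $c$ in each group $j$, and guess $\epsilon_j$ to be the sign that maximizes $q_c^\top t_c(\pm\phi)$. The fraction of wrong guesses lies in $[0,1]$ and has mean at least $2/5$. It is therefore at least $1/5$ with probability at least $1/4$. By (10), each wrong guess contributes at least $1-\cos\phi$ to the sum in (9). Since $J\ge C/3$, some fixed sign vector gives $\mathcal E(Q)\gtrsim\min\{\mu,\kappa^2/K\}$ with probability at least $1/4>\delta$.

*Step 3: the term $br$.* Let $\vartheta_c=2\pi c/C$ and $\beta=b/2$. In a fixed plane, put $t_c=(\cos\vartheta_c,\sin\vartheta_c)$ and $t_c^\perp=(-\sin\vartheta_c,\cos\vartheta_c)$. Define two tasks with point-mass classes by
$$\pi_c^\pm=\frac{1\pm\beta\cos\vartheta_c}C,\qquad\bar s_c^\pm=t_c(\pm\phi_c),\qquad\phi_c=\phi\sin\vartheta_c.$$
Both satisfy Assumption 2.

Let $\lambda_j=e^{\cos\vartheta_j}/\sum_ie^{\cos\vartheta_i}$, so that $\lambda_j\ge e^{-2}/C$. At $\phi=0$, with indices taken modulo $C$,
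$$a_c^\pm=C\pi_c^\pm t_c-\sum_jC\pi_{c+j}^\pm\lambda_j\,t_{c+j}.$$
Substitute $t_{c+j}=t_c(\vartheta_j)$ and expand $\cos(\vartheta_c+\vartheta_j)$. The terms odd in $j$ cancel, leaving
$$a_c^\pm=At_c\pm\beta B\,(\cos\vartheta_c\;t_c+\sin\vartheta_c\;t_c^\perp),$$
where
$$A=\sum_j\lambda_j(1-\cos\vartheta_j)\ge e^{-2},\qquad B=\sum_j\lambda_j\sin^2\vartheta_j\ge e^{-2}/2.$$
The last inequality uses $\sum_j\sin^2\vartheta_j=C/2$, which holds for $C\ge3$.

By (7), taking $\phi>0$ moves each $a_c^\pm$ by $O(\phi)$, with an absolute constant. Put $\bar a_c=(a_c^++a_c^-)/2$ and $a_c'=(a_c^+-a_c^-)/2$. Then
$$\bar a_c=At_c+O(\phi),\qquad(a_c')^\top t_c^\perp=\beta B\sin\vartheta_c+O(\phi).$$
For $\phi$ below an absolute constant, $\bar a_c^\top t_c\ge A/2$, and hence $\|\bar a_c\|\le\bar a_c^\top t_c+O(\phi^2)$. For every $\|q_c\|\le1$, it follows that
$$\begin{aligned}\frac12\sum_\pm(a_c^\pm)^\top(\bar s_c^\pm-q_c)&\ge\cos\phi_c\;\bar a_c^\top t_c+\sin\phi_c\;(a_c')^\top t_c^\perp-\|\bar a_c\|\\&\ge\beta B\phi\sin^2\vartheta_c-O(\phi^2).\end{aligned}$$
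Averaging over $c$ and using (3) gives
$$\mathcal E_+(Q)+\mathcal E_-(Q)\ge\beta B\phi-O(\phi^2).$$
Choose $\phi=\min\{\sqrt\mu,\ r/8,\ c_0b\}$ for a sufficiently small absolute constant $c_0>0$. Lemma A.5 gives a lower bound of order $b\min\{\sqrt\mu,r,b\}$.

*Step 4: combining the bounds.* If $r^2$ or $\kappa^2/K$ is the largest of the three terms, use Step 1 or Step 2. Otherwise $br$ is the largest, so $b\ge r$. In that case, Step 1 gives order $\mu$ when $\mu\le r^2$, and Step 3 gives order $br$ when $\mu>r^2$. ∎

**Remarks:** Within-class spread alone also forces the term $br$. In Step 3, make the classes balanced, and let class $c$ take the value $\bar s_c^\pm$ with probability $(1\pm\beta\cos\vartheta_c)/(1+\beta)$. Split the remaining mass equally between two opposite unit vectors orthogonal to the plane. This divides every $a_c^\pm$ by $1+\beta$, and gives $\mathbb E\|z-\bar s_y\|^2\le2\beta=b$.

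### A.4 Relaxed Retrieval Models

**Proof of Proposition 4.1.**

(1) Independence across classes enters the upper bounds only through Lemma A.2. There, $L$ is an average of $C$ terms, each with moment generating function at most $\exp(2s^2A^2\kappa^2/K)$ at $s$. By convexity of the exponential, $L$ obeys the same bound. Convexity also gives $\mathbb E\exp(\sum_c\omega_cX_c/2)\le3$. Markov's inequality then proves Lemma A.2 with the modified $r$ and $v$.

(2) Let $K^*=[k_1^*,\dots,k_C^*]$. By the Lipschitz property, $\mathcal R(\lambda K^*)-\mathcal R(\lambda\bar S)\le2\lambda\sqrt{2\xi}$.

Fix $(z,y)$, and let $Z_c=z^\top(\bar k_c-k_c^*)$. By (5) and $\mathbb E\|\zeta_c\|^2\le\kappa^2/K$, we have $|\mathbb EZ_c|\le6\kappa^2/K$. The identity (4) shows that normalization is $2$-Lipschitz on vectors of norm at least $1/2$. So changing one sample changes $Z_c$ by at most $4\kappa/K$, and the bounded differences inequality gives
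$$\log\mathbb Ee^{\lambda Z_c}\le(6\lambda+2\lambda^2)\kappa^2/K.$$
The loss of $\lambda\bar K$ exceeds that of $\lambda K^*$ by $\log\sum_cp_c(z;\lambda K^*)e^{\lambda Z_c}-\lambda Z_y$. By Jensen's inequality, this has mean at most $(12\lambda+2\lambda^2)\kappa^2/K$.

(3) We still have $n_c^*\ge1/2$ and $\mathbb E\|\zeta_c\|^2\le\kappa^2/K$. If an empirical mean vanishes, let $\bar k_c$ be any unit vector. When $\|\zeta_c\|\le1/4$, we have $n_c\ge1/4$, and the proof of (5) applies with larger constants. When $\|\zeta_c\|>1/4$, the bounds in (5) hold with larger constants because their left sides are bounded. Now take expectations in (8) and in the first inequality of (6), using $\mathbb EL=0$. ∎

### A.5 Auxiliary Lemmas

We use the following known facts.

- **Lipschitz property.** The gradient of the cross-entropy in the logits is a difference of two probability vectors. The loss is therefore $2$-Lipschitz in $\ell_\infty$ and $\sqrt2$-Lipschitz in $\ell_2$.
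- **Bounded differences and Hoeffding** (Boucheron et al., 2013, Chapter 6). Suppose $Z$ is a function of $N$ independent variables and changes by at most $c$ when one of them changes. Then $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2Nc^2/8}$ for all real $s$. In particular, an average of $N$ independent centered variables bounded by $B$ exceeds $B\sqrt{2x/N}$ with probability at most $e^{-x}$.
- **Pinelis** (1994, Theorem 3.5). An average of $K$ independent centered vectors of Euclidean norm at most $\kappa$ has norm at least $x$ with probability at most $2e^{-Kx^2/(2\kappa^2)}$.
- **Paley–Zygmund.** If $X\ge0$ and $0<\mathbb EX^2<\infty$, then $\Pr(X\ge\mathbb EX/4)\ge\frac9{16}(\mathbb EX)^2/\mathbb EX^2$.
- **Pinsker and Bretagnolle–Huber** (Tsybakov, 2009, Lemmas 2.5 and 2.6). For distributions $P,P'$ and any event $E$,
$$\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2},\qquad P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$
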